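# How Much Competition Is Necessary? The Minimax Cost of Misbehaving Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a sparse network can compute an average when some agents send arbitrary messages and may disconnect the others. For $N$ agents with sub-Gaussian observations of scale $\sigma$, we prove three results. *(i)* On every connected graph of bounded degree, the least total mean-square error that can be guaranteed against $M$ misbehaving agents has order $\sigma^2M\log(N/M)$, for all $M$ between the maximum degree and $N/2$. A saturated Friedkin-Johnsen dynamics attains this order with scalar messages and no robustness assumption. *(ii)* Every protocol obeys a competition-collaboration trade-off: if its nominal error is $\varepsilon\sigma^2$, then each additional component created by the misbehaving agents costs at least $(2-o(1))\sigma^2\log(1/\varepsilon)$ as $\varepsilon\to0$. The constant $2$ is sharp. *(iii)* On arbitrary graphs, the cost per misbehaving agent in this limit is determined by a variant of graph toughness.

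## I. Introduction

"Trust, but verify" is hard advice to follow for a device that sees the rest of the world through two or three neighbors. Sensors along a pipeline, vehicles in a platoon, and meters on a distribution feeder are all in this position. They need each other to average out noise, yet a few compromised devices can cut the network into pieces and tell each piece a different story.

Most guarantees for resilient consensus exclude this situation by assumption. This article quantifies what can still be achieved when it occurs.

### A. Related Literature

Ballotta, Como, Shamma, and Schenato [1] proposed measuring resilience by the mean-square distance of the regular agents from their own average. They applied the Friedkin-Johnsen (FJ) dynamics [2], in which each agent *competes* with the network by staying anchored to its observation. Against stubborn noisy adversaries, they identified conditions under which an intermediate level of competition is best within the FJ family. Intelligent attacks, tuning with little knowledge of the attack, and an analytical treatment of network design were left open.

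Filtering methods such as W-MSR [3] and voting methods such as SABA [4] handle intelligent adversaries when the graph is sufficiently robust. Side information on the trustworthiness of neighbors can replace robustness [5].

Another approach limits the influence of each link. Total variation penalties are used against stubborn agents in [6] and against Byzantine agents in [7]. Clipped gossip is introduced in [8], and [9] gives tight breakdown conditions in terms of the algebraic connectivity of the regular subgraph. In distributed computing, almost-everywhere agreement [10], [11] tolerates many faults on specially chosen sparse graphs by giving up on some regular agents. FJ dynamics with decreasing competition is studied in [12].

### B. Novel Contribution

We minimize the error metric of [1] over *all* protocols, against *arbitrary* attacks.

Firstly, we construct a protocol with a depth parameter $L$ whose error on any connected graph is at most a constant times
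$$
\underbrace{\sigma^2LB}_{\text{deception}}\;+\;\underbrace{\sigma^2LN2^{-L}}_{\text{competition}},
$$
where $B$ counts the links between regular and misbehaving agents. No spectral gap, diameter, or robustness index appears.

Secondly, we prove a lower bound for every protocol, regardless of memory, computation, or knowledge of the graph. For bounded degree, the two bounds match up to constant factors along the entire trade-off. In particular, a path and an expander have the same minimax order.

Thirdly, we identify the graph index that sets the cost of a misbehaving agent when degrees are unrestricted.

Several ingredients are borrowed. Saturated links are a smooth version of the penalty in [6]. Our output rule is a variant of Lepski's method [13], with a scale-dependent calibration in the spirit of [14]. The analysis uses the relation between level sets and cuts [15], the depth-first ordering of [16], and tree-structured Haar expansions [17]. The lower bound combines the simulation argument of [18] with the constrained-risk idea of [19], and its logarithm has the same origin as in sparse estimation [20]. The main new step is a telescoping cut inequality, which charges a misbehaving link only once across all scales.

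### C. Organization of the Article

Section II states the problem. Section III presents the protocol and proves its optimality. Section IV addresses the network, Section V compares guarantees, and Section VI lists open problems. Complete proofs are in the Appendix.

## II. Setup and Problem Formulation

The agents $\mathcal V=\{1,\dots,N\}$, $N\ge2$, communicate in synchronous rounds over a connected undirected graph $\mathcal G$ with maximum degree $\Delta$. Agent $i$ has neighbors $\mathcal N_i$ and an observation $\theta_i\in\mathbb R$.

A *protocol* specifies the messages and the output $z_i$ of each agent as measurable functions of its observation, private randomness, and received messages. It may depend on $\mathcal G$ and $\sigma$.

Logarithms are natural unless indicated. The letters $c,C$ denote positive universal constants, which may change between occurrences. Subscripts indicate dependence on a parameter.

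**Assumption 1** (Distribution of observations). For every $u\in\mathbb R^N$ with $\sum_iu_i=0$,
$$
\mathbb E\,e^{u^\top\theta}\le e^{\sigma^2\|u\|^2/2}.
$$

This includes correlated Gaussian observations $\theta\sim\mathcal N(\mu\mathbf 1,\Sigma)$ with $\Sigma\preceq\sigma^2I$ and any $\mu\in\mathbb R$. Our lower bounds use only $\Sigma=\sigma^2I$.

*Remark 1* (Unknown mean). The observations in [1] have mean zero. This is harmless for rules that commute with shifts, such as FJ. When all protocols are allowed, the mean must be unknown, since otherwise agents could output it without communicating.

### A. Misbehaving Agents

A fixed but unknown set $\mathcal M\subsetneq\mathcal V$ misbehaves. The agents in $\mathcal R\doteq\mathcal V\setminus\mathcal M$ are regular, and $\bar\theta_{\mathcal R}$ is the average of their observations. We write $B$ for the number of links between $\mathcal M$ and $\mathcal R$.

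**Assumption 2** (Misbehavior model). Misbehaving agents know the protocol, all observations, and their distribution. They may collude, randomize, and send arbitrary messages, which can differ across neighbors and rounds.

### B. Performance Metric

Following [1], we define the *consensus error* of a protocol as
$$
e(\mathcal M)\doteq\sup\ \mathbb E\sum_{i\in\mathcal R}\big(z_i-\bar\theta_{\mathcal R}\big)^2. \tag{CE}
$$
The supremum is over the distributions and attacks allowed by Assumptions 1 and 2. We call $e(\emptyset)$ the *nominal error*.

## III. Resilient Average Consensus

### A. The Saturated Friedkin-Johnsen Dynamics

Let $\operatorname{sat}_\tau$ be the projection onto $[-\tau,\tau]$. Fix an integer $L\ge1$, the *depth*, and for $-L\le\ell\le L$ set
$$
\rho_\ell\doteq32\,\sigma\,2^{-\ell/2},\qquad
\tau_\ell\doteq\frac{\rho_\ell}{8N},\qquad
\lambda_\ell\doteq\frac1{1+72\Delta N(L+1-\ell)2^\ell}. \tag{1}
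$$

The protocol has stages $\ell=-L+1,\dots,L$. In stage $\ell$, agent $i$ starts from $x_i(0)=\theta_i$ and runs
$$
x_i(k+1)=\lambda_\ell\theta_i+(1-\lambda_\ell)\Big[x_i(k)+\frac1\Delta\sum_{j\in\mathcal N_i}\operatorname{sat}_{\tau_\ell}\big(y_{ij}(k)-x_i(k)\big)\Big] \tag{SFJ}
$$
for $K_\ell\doteq\lceil\lambda_\ell^{-1}\log\lambda_\ell^{-1}\rceil$ rounds. Here $y_{ij}(k)$ is the value received from $j$, which equals $x_j(k)$ if $j$ is regular. Without saturation, on a $\Delta$-regular graph, this is the FJ dynamics with uniform weights and competition $\lambda_\ell$.

Let $x_i^\ell$ be the state at the end of stage $\ell$. Starting from $z_i^{-L}=\theta_i$, the agent updates
$$
z_i^\ell=z_i^{\ell-1}+\operatorname{sat}_{3\rho_\ell}\big(x_i^\ell-z_i^{\ell-1}\big), \tag{2}
$$
and it finally outputs $z_i=z_i^L$. We call (SFJ) together with (2) the *SFJ protocol*.

Intuitively, later stages are more collaborative. They are more accurate in nominal conditions but more exposed to deception. Rule (2) lets each stage refine the preceding ones by only a limited amount.

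*Remark 2* (Resources). Each agent broadcasts one scalar per round and stores three real numbers and its counters. It needs $\sigma,N,\Delta,L$, but neither identifiers nor the topology. The total number of rounds is $O(\Delta N2^L\log(\Delta N2^L))$.

### B. Bound on the Consensus Error

**Theorem 1** (Resilience on every connected graph). *For every connected $\mathcal G$, every $L\ge1$, and every $\mathcal M$, the SFJ protocol satisfies*
$$
e(\mathcal M)\le C\sigma^2L\,\big(B+N2^{-L}\big). \tag{3}
$$

*Sketch of proof.* The final error of an agent is controlled by $\rho_\ell$, where $\ell$ is the first stage at which it is misled. The sets of agents misled so far form an increasing chain. Summing the equilibrium equations along this chain bounds the damage by $O(\sigma^2LB)$ plus a noise term, minus a multiple of the total perimeter of the chain. The perimeter then absorbs most of the noise. The full argument is in Appendix B. ∎

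Since $L2^{-L}\le2\cdot2^{-L/2}$, Theorem 1 shows that for every $0<\varepsilon\le N/2$ some depth $L\le C\log(N/\varepsilon)$ gives
$$
e(\mathcal M)\le\sigma^2\big(\varepsilon+CB\log(N/\varepsilon)\big)\qquad\text{for all }\mathcal M. \tag{4}
$$

### C. The Competition-Collaboration Trade-off

In (4), lowering the nominal error raises the bound under attack. We now show that this is unavoidable.

Let $\omega(\mathcal M)$ be the number of connected components $H$ of $\mathcal G-\mathcal M$. Define the *fragmentation*
$$
\varphi(\mathcal M)\doteq\sum_H\Big(1-\frac{|H|}N\Big)=\omega(\mathcal M)-1+\frac{|\mathcal M|}N .
$$

**Theorem 2** (Universal trade-off). *For every $\eta\in(0,1]$ there is $\Lambda_\eta>0$ with the following property. Suppose that a protocol has $e(\emptyset)\le\varepsilon\sigma^2$. If $\varphi(\mathcal M)\ge1/2$ and $\log(\omega(\mathcal M)/\varepsilon)\ge\Lambda_\eta$, then*
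$$
e(\mathcal M)\ge(2-\eta)\,\sigma^2\varphi(\mathcal M)\log\frac{\omega(\mathcal M)}\varepsilon .
$$

*Proof.* See Appendix C. ∎

In words, nominal accuracy obliges a group of agents to defer to the network even when the group's own observations are somewhat unusual. An adversary that surrounds the group can imitate that event. Letting $\varepsilon\to0$ shows that a protocol with zero nominal error has infinite error whenever $\mathcal M$ disconnects the graph.

### D. Performance vs. Misbehavior

For $\varepsilon\in(0,\infty]$, define the minimax error
$$
e^*(M,\varepsilon)\doteq\inf_{\text{protocols with }e(\emptyset)\le\varepsilon\sigma^2}\ \ \max_{|\mathcal M|\le M}e(\mathcal M).
$$

**Theorem 3** (Minimax error). *For every connected $\mathcal G$ and every integer $M$ with $\Delta\le M\le N/2$,*
$$
\frac c\Delta\,\sigma^2M\log\frac NM\ \le\ e^*(M,\infty)\ \le\ C\Delta\,\sigma^2M\log\frac NM . \tag{5}
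$$
*More generally, for every $\varepsilon>0$,*
$$
c_\Delta\ \le\ \frac{e^*(M,\varepsilon)}{\sigma^2M\log\big(N/\min\{M,\varepsilon\}\big)}\ \le\ C\Delta . \tag{6}
$$
*The SFJ protocol attains both upper bounds.*

*Proof.* See Appendix D. ∎

Thus, for bounded degree, tuning the single parameter $L$ is as good as optimizing over all protocols, up to a constant factor. Moreover, along any sequence of connected bounded-degree graphs, $e^*(M,\infty)/(N\sigma^2)$ tends to zero if and only if $M=o(N)$.

*Remark 3* (Unknown attack). Taking $\varepsilon=1$ in (4) requires no information on the attack. It gives error $O(\Delta\sigma^2M\log N)$ for all $M\ge1$ simultaneously. For fixed $\Delta$ and $\alpha<1$, this is the optimal order throughout $\Delta\le M\le N^\alpha$.

## IV. The Role of the Communication Network

By Theorem 3, topology changes only constants when degrees are bounded. With hubs it matters much more, because one agent can separate many others.

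### A. Performance Metrics

Define the *price of a misbehaving agent* and the *fragility* of the graph as
$$
p(\mathcal G,\varepsilon)\doteq\inf_{e(\emptyset)\le\varepsilon\sigma^2}\ \max_{\mathcal M\ne\emptyset}\frac{e(\mathcal M)}{\sigma^2|\mathcal M|},
\qquad
f\doteq\max_{\mathcal M\ne\emptyset}\frac{\varphi(\mathcal M)}{|\mathcal M|}.
$$

The toughness of a noncomplete graph is the minimum of $|\mathcal M|/\omega(\mathcal M)$ over disconnecting sets [21]. Its inverse lies between $f$ and $2f$. Removing the neighbors of an agent of minimum degree $\delta$ shows that $f\ge1/(\delta+1)$.

### B. Network Fragility vs. Resilience

**Theorem 4** (Price of a misbehaving agent). *Let $\mathcal G$ be any connected graph.*

*(a) For $0<\varepsilon\le1$, the SFJ protocol on a suitable spanning tree has $e(\emptyset)\le\varepsilon\sigma^2$ and*
$$
e(\mathcal M)\le C\sigma^2(1+f)\,|\mathcal M|\log(N/\varepsilon)\qquad\text{for all }\mathcal M\ne\emptyset .
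$$

*(b) For $\eta\in(0,1]$ and $0<\varepsilon\le e^{-\Lambda_\eta}$,*
$$
(2-\eta)f\log\frac1\varepsilon\ \le\ p(\mathcal G,\varepsilon)\ \le\ (2+\eta)f\log\frac1\varepsilon+C_\eta(1+f)\log N .
$$
*In particular, $p(\mathcal G,\varepsilon)/\log(1/\varepsilon)\to2f$ as $\varepsilon\to0$.*

*Proof.* See Appendix E. ∎

If the average degree is bounded, then $f$ is bounded away from zero. For such networks and $\varepsilon\le\min\{1/N,e^{-\Lambda_1}\}$, the price has order $f\log(1/\varepsilon)$ and the SFJ protocol attains this order. The sharp constant in (b) uses an additional verification step, which is not meant to be computationally efficient.

*Remark 4* (Degree balance). The experiments in [1] suggest that balanced degrees improve resilience. Theorem 4 gives a precise version of this observation. Let $\Delta^*$ be the least maximum degree of a spanning tree. Each agent removed from such a tree adds at most $\Delta^*-1$ components, so $f\le\Delta^*$. Lemma A.3 gives $\Delta^*\le f+3$. Hence the price on a sparse network is set by its most balanced spanning tree.

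## V. Comparison with Existing Literature

The linear FJ dynamics of [1] was designed for adversaries with given second moments. Under Assumption 2, its error is infinite for every $\lambda<1$. For $\lambda=1$, its error has order $\sigma^2|\mathcal R|$. With a fixed number of misbehaving agents and bounded degree, the SFJ protocol reduces this to $O(\sigma^2\log N)$.

The consensus guarantees for W-MSR, SABA, and robust gossip [3], [4], [8], [9] do not cover attacks that disconnect the regular agents. For example, [9] requires the algebraic connectivity of the regular subgraph to dominate the adversarial weight in every neighborhood. With uniform weights, a single misbehaving agent violates this condition on a long cycle or a large grid. Theorem 1 applies to these graphs with any placement of adversaries.

*Remark 5* (Scope). Those works, like [10] and [11], allow arbitrary inputs, whereas we use Assumption 1. Some restriction of this kind is necessary. If $\mathcal M$ separates two halves with unrelated averages, neither half can learn the other's average and the error has order $N$. Also, our optimality is minimax over Assumption 1. A particular covariance matrix may allow a smaller error.

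## VI. Conclusion and Future Work

The competition-collaboration trade-off, observed in [1] for one family of linear rules, constrains every averaging protocol. On connected graphs of bounded degree, we have determined its order and attained it with a saturated FJ dynamics. On arbitrary graphs, we have determined its exact slope at high nominal accuracy.

Several questions remain. The constants in (1) are large and were chosen to simplify the proof, and we have not studied practical tuning. The bounds in (5) differ by a factor of order $\Delta^2$. For graphs with $f\ll1$, the additive $\log N$ in Theorem 4(b) may be improvable. Finally, it would be useful to treat heavy tails and unknown $\sigma$.

## Appendix

By scaling, we take $\sigma=1$. Define $\xi_i\doteq\theta_i-\bar\theta_{\mathcal R}$ for $i\in\mathcal R$, and $\xi_i\doteq0$ otherwise. For $U\subseteq\mathcal V$, let $\xi(U)\doteq\sum_{i\in U}\xi_i$, and let $\partial U$ be the set of links with exactly one endpoint in $U$. Note that $\xi(\mathcal V)=0$.

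### A. Useful Lemmas

**Lemma A.1.** *For every unit vector $v$ and $y\ge0$, we have $\mathbb E\langle v,\xi\rangle^2\le1$ and $\mathbb P(\langle v,\xi\rangle^2>2y)\le2e^{-y}$. For orthonormal $v_1,\dots,v_m$,*
$$
\mathbb E\exp\Big(\tfrac14\sum_{r=1}^m\langle v_r,\xi\rangle^2\Big)\le2^{m/2}.
$$

*Proof.* The vector $\xi$ is the orthogonal projection of $\theta$ onto the zero-sum vectors supported on $\mathcal R$. Hence $\mathbb Ee^{\langle u,\xi\rangle}\le e^{\|u\|^2/2}$ for all $u$. Expansion at $u=0$ and Chernoff's bound give the first two claims. For an independent $g\sim\mathcal N(0,I_m)$, the last expectation equals
$$
\mathbb E\exp\Big(\tfrac1{\sqrt2}\Big\langle\sum_rg_rv_r,\xi\Big\rangle\Big)\le\mathbb Ee^{\|g\|^2/4}=2^{m/2}.\qquad∎
$$

**Lemma A.2** (cf. [16]). *The agents can be labeled so that, for every $U\subseteq\mathcal V$, at most $2|\partial U|$ of the pairs $\{i,i+1\}\subseteq\mathcal V$ have exactly one element in $U$.*

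*Proof.* Label the agents by first visit in a depth-first traversal of a spanning tree. For each such pair, the traversal crosses $\partial U$ between the two first visits. It uses each link at most twice. ∎

**Lemma A.3.** *The graph $\mathcal G$ has a spanning tree of maximum degree at most $f+3$.*

*Proof.* Win's theorem [22] states that, for an integer $d\ge2$, a connected graph has a spanning tree of maximum degree at most $d$ if deleting any vertex set $S$ leaves at most $(d-2)|S|+2$ components. By definition, $\omega(S)\le f|S|+1$. Take $d=\lceil f\rceil+2$. ∎

### B. Proof of Theorem 1

Put $\kappa\doteq32$ and $a\doteq9\kappa^2$, so that $\rho_\ell=\kappa2^{-\ell/2}$. A *chain* is a sequence
$$
\emptyset=U_{-L}\subseteq U_{-L+1}\subseteq\dots\subseteq U_L\subseteq\mathcal V .
$$
With $D_\ell\doteq U_\ell\setminus U_{\ell-1}$, its *profile* and *perimeter* are
$$
w\doteq\sum_{\ell=-L+1}^L\rho_\ell\mathbf 1_{D_\ell},\qquad \Pi\doteq\sum_{\ell=-L+1}^L|\partial U_\ell| .
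$$

#### 1) Part one: the misled agents

For disjoint sets $A,A'$, let $[A,A']$ be the number of links between them. For $A\subseteq\mathcal R$, define $\operatorname{cut}(A)\doteq[A\cup\mathcal M,\mathcal R\setminus A]$. Then $\operatorname{cut}(\emptyset)=B$ and $|\partial A|\le\operatorname{cut}(A)+B$.

**Lemma B.1.** *For every $\theta$ and every stage $\ell$, there is a set $S_\ell\subseteq\mathcal R$ with the following properties.*

1. *Under any attack, every regular agent with $x_i^\ell-\bar\theta_{\mathcal R}>\rho_\ell$ belongs to $S_\ell$.*
2. *For every $A\subseteq\mathcal R$, with $D=S_\ell\setminus A$,*
$$
\tfrac12\rho_\ell^2|D|\le\rho_\ell\,\xi(D)+a(L+1-\ell)\big(\operatorname{cut}(A)-\operatorname{cut}(A\cup S_\ell)\big). \tag{B.1}
$$

*Proof.* We omit the subscript $\ell$. Let $b_i\doteq|\mathcal N_i\cap\mathcal M|$ and define $F:\mathbb R^{\mathcal R}\to\mathbb R^{\mathcal R}$ by
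$$
F_i(x)\doteq\lambda\theta_i+(1-\lambda)\Big[x_i+\frac1\Delta\sum_{j\in\mathcal N_i\cap\mathcal R}\operatorname{sat}_\tau(x_j-x_i)+\frac{\tau b_i}\Delta\Big].
$$
The bracket is nondecreasing in every coordinate, because degrees are at most $\Delta$. It also commutes with adding a constant to all coordinates. Therefore $F$ preserves order and is a $(1-\lambda)$-contraction in the maximum norm. Its fixed point $x^+$ satisfies
$$
x_i^+-\theta_i=t\Big[b_i+\sum_{j\in\mathcal N_i\cap\mathcal R}\frac{\operatorname{sat}_\tau(x_j^+-x_i^+)}\tau\Big],\qquad t\doteq\frac{(1-\lambda)\tau}{\lambda\Delta}. \tag{B.2}
$$
By (1), $\rho t=a(L+1-\ell)$. By (B.2), $|x_i^+-\theta_i|\le t\Delta\le\tau/\lambda$.

Under any attack, the regular states obey $x(k+1)\le F(x(k))$, and hence $x(k)\le F^k(x(0))$. Since $(1-\lambda)^K\le\lambda$,
$$
x_i^\ell\le x_i^++(1-\lambda)^K\tau/\lambda\le x_i^++\tau .
$$

There are at most $N$ numbers $x_i^+-\bar\theta_{\mathcal R}$. As $\tau=\rho/(8N)$, some open interval $(r,r+\tau)\subseteq[\rho/2,3\rho/4]$ contains none of them. Set
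$$
S\doteq\{i\in\mathcal R:\ x_i^+-\bar\theta_{\mathcal R}>r\}.
$$
Property 1 follows from $\rho-\tau>r$. Moreover, $x_i^+-x_j^+\ge\tau$ whenever $i\in S$ and $j\in\mathcal R\setminus S$.

Now sum (B.2) over $D$. Links inside $D$ cancel. Each link to $A\cup\mathcal M$ contributes at most $t$, and each link to $\mathcal R\setminus(A\cup S)$ contributes exactly $-t$. Thus
$$
\tfrac12\rho|D|-\xi(D)\le t\big([D,A\cup\mathcal M]-[D,\mathcal R\setminus(A\cup S)]\big)=t\big(\operatorname{cut}(A)-\operatorname{cut}(A\cup S)\big).
$$
Multiplying by $\rho$ gives (B.1). ∎

Consider the chain $U_\ell\doteq S_{-L+1}\cup\dots\cup S_\ell$. Apply (B.1) with $A=U_{\ell-1}$ and sum over the stages. Summation by parts gives
$$
\sum_{\ell=-L+1}^L(L+1-\ell)\big(\operatorname{cut}(U_{\ell-1})-\operatorname{cut}(U_\ell)\big)=2LB-\sum_{\ell=-L+1}^L\operatorname{cut}(U_\ell)\le4LB-\Pi .
$$
Consequently, this chain satisfies
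$$
\tfrac12\|w\|^2+a\Pi\le\langle\xi,w\rangle+4aLB . \tag{B.3}
$$

#### 2) Part two: the noise

**Lemma B.2.** *There is a random variable $Y\ge0$, unchanged when $\xi$ is replaced by $-\xi$, such that*
$$
\mathbb EY\le8N2^{-L},\qquad\mathbb P(Y>0)\le2N2^{-L},
$$
*and every chain satisfies*
$$
\langle\xi,w\rangle\le\tfrac14\|w\|^2+a\Pi+3Y+aL\,\mathbb 1\{U_L=\mathcal V\}. \tag{B.4}
$$

*Proof.* **Definition of $Y$.** Use the labeling of Lemma A.2. Let $q\doteq\lceil N/2^L\rceil$ and extend all vectors by zeros to $\{1,\dots,q2^L\}$. The dyadic intervals of lengths $2,4,\dots,2^L$ form $q$ binary trees.

For each such interval $J$, let $\psi_J$ equal $|J|^{-1/2}$ on its left half, $-|J|^{-1/2}$ on its right half, and zero elsewhere. Attach $\psi_J$ to $J$, and if $J$ is a root, also attach $|J|^{-1/2}\mathbf 1_J$. These vectors form the orthonormal Haar basis. Let $X_J$ be the sum of the squared coefficients of $\xi$ on the one or two vectors attached to $J$.

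Call a family of intervals *rooted* if its members all meet $\mathcal V$ and it is closed under taking parents. The empty family is allowed. Define
$$
Y\doteq\max_{\mathcal S\text{ rooted}}\ \sum_{J\in\mathcal S}(X_J-16).
$$

**Moments of $Y$.** By Lemma A.1, every fixed $\mathcal S$ satisfies
$$
\mathbb E\exp\Big(\tfrac14\sum_{J\in\mathcal S}(X_J-16)\Big)\le(2e^{-4})^{|\mathcal S|}\le16^{-|\mathcal S|}.
$$
Within one binary tree, $\sum_{\mathcal S\text{ rooted}}4^{-|\mathcal S|}\le2$. This follows by induction on the height, since $1+2^2/4=2$.

If $2^L\le N$, we obtain $\mathbb Ee^{Y/4}\le2^q$. Jensen's inequality gives $\mathbb EY\le3q\le6N2^{-L}$, and the probability bound is trivial.

If $2^L>N$, then $q=1$. Let $h\doteq\lceil\log_2N\rceil$. An interval longer than $2^h$ that meets $\mathcal V$ contains $\mathcal V$ in its left half, so it has $X_J=0$. A rooted family with positive sum must therefore have at least $L-h+1$ members. It follows that
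$$
\mathbb E\big[e^{Y/4}\mathbb 1\{Y>0\}\big]\le2\cdot4^{-(L-h+1)}\le2N2^{-L}.
$$
Both bounds follow, using $Y\le4e^{Y/4}$.

**Proof of (B.4).** A *jump* of $U$ is a pair of consecutive positions with exactly one element in $U$. By Lemma A.2, $U$ has at most $2|\partial U|+1$ jumps. Since $\mathcal G$ is connected and the empty set has no jumps, every $U\neq\mathcal V$ has at most $3|\partial U|$ jumps. Hence the total number $\nu$ of jumps of the sets in the chain satisfies
$$
\nu\le3\Pi+2L\,\mathbb 1\{U_L=\mathcal V\}. \tag{B.5}
$$

Let $\mathcal S$ consist, for each $1\le\ell\le L$, of the intervals of length $2^\ell$ that meet $U_\ell$. This family is rooted because the chain is increasing. Each member is either contained in the corresponding $U_\ell$ or contains one of its jumps. Therefore
$$
|\mathcal S|\le\nu+\sum_{\ell=1}^L2^{-\ell}|U_\ell|\le\nu+2\sum_{\ell=-L+1}^L2^{-\ell}|D_\ell|=\nu+\frac{2\|w\|^2}{\kappa^2}\doteq s .
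$$

Put $Z\doteq16s+Y$ and expand $\langle\xi,w\rangle$ in the Haar basis. By Cauchy-Schwarz and the definition of $Y$, the vectors attached to $\mathcal S$ contribute at most
$$
\|w\|\sqrt Z\le\tfrac18\|w\|^2+2Z . \tag{B.6}
$$

Next consider $J\notin\mathcal S$ of length $2^m$. It is disjoint from $U_\ell$ for all $\ell\le m$. In particular, roots outside $\mathcal S$ contribute nothing. Write $w=\sum_\ell\beta_\ell\mathbf 1_{U_\ell}$, where $\beta_L=\rho_L$ and $\beta_\ell=\rho_\ell-\rho_{\ell+1}\le\rho_\ell$ for $\ell<L$. The quantity $|\langle\mathbf 1_{U_\ell},\psi_J\rangle|$ is at most $2^{m/2}/2$, and it vanishes unless $J$ contains a jump of $U_\ell$. Thus
$$
|\langle w,\psi_J\rangle|\le\frac\kappa2\sum_{d\ge1}2^{-d/2}\,\mathbb 1\{J\in\mathcal F_d\},
$$
where $\mathcal F_d$ consists, for each $1\le m\le L-d$, of the intervals of length $2^m$ that contain a jump of $U_{m+d}$.

We have $|\mathcal F_d|\le\nu$. The $d$th ancestor of every member of $\mathcal F_d$ belongs to $\mathcal S$. So $\mathcal F_d$ is contained in a rooted family with at most $s+d\nu\le(d+1)s$ members, and
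$$
\sum_{J\in\mathcal F_d}|\langle\xi,\psi_J\rangle|\le\sqrt{\nu(d+1)Z}.
$$
Since $\sum_{d\ge1}2^{-d/2}\sqrt{d+1}\le6$, the intervals outside $\mathcal S$ contribute at most
$$
3\kappa\sqrt{\nu Z}\le\tfrac94\kappa^2\nu+Z . \tag{B.7}
$$

Adding (B.6) and (B.7), and recalling that $\kappa=32$, we get
$$
\langle\xi,w\rangle\le\Big(\frac18+\frac{96}{\kappa^2}\Big)\|w\|^2+\Big(\frac94\kappa^2+48\Big)\nu+3Y\le\tfrac14\|w\|^2+3\kappa^2\nu+3Y .
$$
Substituting (B.5) proves (B.4). ∎

Return to the chain of part one. We claim that $U_L=\mathcal V$ implies $Y>0$.

In this case $\mathcal M=\emptyset$. Let $m$ be the first stage with $S_m\ne\emptyset$, and consider the chain that is empty before stage $m$ and equals $S_m$ from then on. Denote its profile and perimeter by $w'$ and $\Pi'$. Inequality (B.1) with $A=\emptyset$ reads
$$
\tfrac12\|w'\|^2+a\Pi'\le\langle\xi,w'\rangle .
$$
This forces $S_m\ne\mathcal V$, because $\xi(\mathcal V)=0$. Then (B.4) gives $0<\|w'\|^2\le12Y$, as claimed.

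Combining the claim with (B.3) and (B.4), we obtain
$$
\|w\|^2\le W\doteq16aLB+4aL\,\mathbb 1\{Y>0\}+12Y,\qquad\mathbb EW\le CL(B+N2^{-L}). \tag{B.8}
$$
The protocol commutes with a change of sign. Downward deviations are therefore covered by a second chain, whose profile $\tilde w$ also satisfies $\|\tilde w\|^2\le W$.

#### 3) Part three: the outputs

Fix $i\in\mathcal R$ and put $x_i^{-L}\doteq\theta_i$. Let $m\in\{-L,\dots,L\}$ be the first index, if any, with $|x_i^m-\bar\theta_{\mathcal R}|>\rho_m$. Before that index, consecutive values differ by at most $\rho_{\ell-1}+\rho_\ell<3\rho_\ell$, so (2) gives $z_i^\ell=x_i^\ell$. There are three cases.

- **No such index exists.** Then $|z_i-\bar\theta_{\mathcal R}|\le\rho_L$.
- **$m>-L$.** Lemma B.1 gives $\max\{w_i,\tilde w_i\}\ge\rho_m$, and
$$|z_i-\bar\theta_{\mathcal R}|\le\rho_{m-1}+3\sum_{\ell\ge m}\rho_\ell\le12\rho_m .$$
- **$m=-L$.** Then $|\xi_i|>\rho_{-L}$. Rule (2) always ensures
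$$
|z_i-\theta_i|\le3\sum_{\ell>-L}\rho_\ell\le8\rho_{-L}, \tag{B.9}
$$
so $|z_i-\bar\theta_{\mathcal R}|\le9|\xi_i|\le9\xi_i^2/\rho_{-L}$.

Thus, under every attack,
$$
\sum_{i\in\mathcal R}(z_i-\bar\theta_{\mathcal R})^2\le N\rho_L^2+288\,W+\frac{81}{\rho_{-L}^2}\sum_{i\in\mathcal R}\xi_i^4 .
$$
Lemma A.1 gives $\mathbb E\xi_i^4\le C$. Taking expectations and using (B.8) proves (3). ∎

### C. Proof of Theorem 2

Fix a protocol. For $H\subseteq\mathcal V$, let $\varepsilon_H(\mu)$ be the expected total squared error of the agents in $H$ when $\mathcal M=\emptyset$ and $\theta\sim\mathcal N(\mu\mathbf 1,I)$.

**Lemma C.1.** *For every $\eta\in(0,1]$ there is $\Lambda_\eta>0$ such that the following holds for $\Lambda\ge\Lambda_\eta$. Let $\mathcal H$ be a family of $n\ge1$ components of $\mathcal G-\mathcal M$ with*
$$
\phi\doteq\sum_{H\in\mathcal H}(1-|H|/N)\ge n/2 .
$$
*There are shifts $d_H>0$, depending only on $|H|$, $N$, and $\Lambda$, such that if*
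$$
\sum_{H\in\mathcal H}\varepsilon_H(\mu+d_H)\le2ne^{-\Lambda}\quad\text{for some }\mu, \tag{C.1}
$$
*then $e(\mathcal M)\ge(2-\eta)\phi\Lambda$.*

*Proof.* For large $\Lambda$, set
$$
r\doteq\Lambda^{1/4},\quad s\doteq(\sqrt{2\Lambda}-r)^2,\quad\phi_H\doteq1-\frac{|H|}N,\quad\delta_H\doteq\sqrt{\frac s{|H|\phi_H}},\quad d_H\doteq\phi_H\delta_H .
$$

**The attack.** Let $\theta\sim\mathcal N(\mu\mathbf 1,I)$. For each $H\in\mathcal H$, let $\theta^H$ agree with $\theta$ on $H$ and have fresh independent $\mathcal N(\mu+\delta_H,1)$ entries elsewhere. The misbehaving agents simulate all agents outside $H$ running the protocol on $\theta^H$. They feed the messages received from $H$ into this simulation and send its messages back to $H$. This is possible because every link leaving $H$ ends in $\mathcal M$. Hence $H$ experiences a nominal execution with input $\theta^H$.

**Change of measure.** The average $m_H$ of $\theta^H$ has mean $\mu+d_H$ and variance $1/N$. Define
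$$
A_H\doteq\Big\{\sum_{i\in H}(z_i-m_H)^2>1\Big\}.
$$
Let $\mathbb Q_H$ be the law of a nominal execution with input $\mathcal N((\mu+d_H)\mathbf 1,I)$. Markov's inequality gives $\mathbb Q_H(A_H)\le\varepsilon_H(\mu+d_H)$.

The squared distance between the mean vectors of the two inputs is $\delta_H^2|H|\phi_H=s$. Under the attack, the log-likelihood ratio is therefore distributed as $\mathcal N(s/2,s)$. It exceeds $s/2+r\sqrt s=\Lambda-r^2/2$ with probability at most $e^{-r^2/2}$. By (C.1),
$$
\sum_{H\in\mathcal H}\mathbb P(A_H)\le\sum_{H\in\mathcal H}\big(e^{\Lambda-r^2/2}\,\mathbb Q_H(A_H)+e^{-r^2/2}\big)\le3ne^{-r^2/2}\le6\phi e^{-r^2/2}.
$$

**The error.** For random vectors $v$, consider the seminorm defined by
$$
\|v\|_*^2\doteq\mathbb E\sum_{H\in\mathcal H}\mathbb 1\{A_H^c\}\sum_{i\in H}v_i^2 .
$$
For $i\in H$, write
$$
d_H=(z_i-\bar\theta_{\mathcal R})+(m_H-z_i)+(\mu+d_H-m_H)+(\bar\theta_{\mathcal R}-\mu).
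$$
The four vectors on the right have seminorms at most $\sqrt{e(\mathcal M)}$, $\sqrt n$, $1$, and $1$. Since $|H|d_H^2=s\phi_H$, the vector on the left has squared seminorm at least $s\phi(1-6e^{-r^2/2})$. Finally, $\sqrt n+2\le5\sqrt\phi$. The triangle inequality yields
$$
\sqrt{e(\mathcal M)/\phi}\ \ge\ (\sqrt{2\Lambda}-r)\sqrt{1-6e^{-r^2/2}}-5 .
$$
The right side depends only on $\Lambda$ and is asymptotic to $\sqrt{2\Lambda}$. This proves the lemma. ∎

To prove Theorem 2, let $\mathcal H$ contain all the components and set $\Lambda=\log(n/\varepsilon)$. The condition $\phi\ge n/2$ holds by hypothesis if $n=1$, and because $\phi\ge n-1$ otherwise. With $T\doteq\max_Hd_H$,
$$
\int_0^T\sum_H\varepsilon_H(\mu+d_H)\,d\mu\le\int_0^{2T}\sum_H\varepsilon_H(\mu)\,d\mu\le2T\varepsilon .
$$
Thus some $\mu$ satisfies (C.1), and Lemma C.1 applies. ∎

### D. Proof of Theorem 3

**Upper bounds.** Apply (4) with $\min\{M,\varepsilon\}$ in place of $\varepsilon$, and use $B\le\Delta M$.

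**Lower bounds.** Fix a protocol and let $E\doteq\max_{|\mathcal M|\le M}e(\mathcal M)$, so that $e(\emptyset)\le E$. We first show that
$$
\Lambda\ge\Lambda_1\ \text{ and }\ \frac{\Delta\,e(\emptyset)}N\le e^{-\Lambda}\quad\Longrightarrow\quad E\ge\frac{M\Lambda}{4\Delta}. \tag{D.1}
$$

The graph has an independent set with at least $N/(\Delta+1)\ge N/(2\Delta)$ agents. From it, choose the $n\doteq\lfloor M/\Delta\rfloor$ agents with the smallest values of $\varepsilon_{\{i\}}(0)$. This is possible because $M\le N/2$. The chosen values sum to at most $2n\Delta\,e(\emptyset)/N\le2ne^{-\Lambda}$.

Let $\mathcal M$ consist of all neighbors of the chosen agents. Then $|\mathcal M|\le M$, and each chosen agent is a component of $\mathcal G-\mathcal M$. These components have the same shift $d$, so (C.1) holds with $\mu=-d$. Lemma C.1 with $\eta=1$ gives $E\ge n\Lambda/2$. Since $n\ge M/(2\Delta)$, this proves (D.1).

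For (5), suppose first that $\Delta E\le e^{-\Lambda_1}\sqrt{NM}$. Then (D.1) applies with $\Lambda=\Lambda_1+\frac12\log(N/M)$. Otherwise,
$$
E\ge e^{-\Lambda_1}\frac M\Delta\sqrt{\frac NM}\ge e^{-\Lambda_1}\frac M\Delta\log\frac NM .
$$
Either case gives the lower bound in (5).

For (6), only $\varepsilon<M$ remains. If $\log(N/\varepsilon)\ge2(\Lambda_1+\log\Delta)$, apply (D.1) with $\Lambda=\frac12\log(N/\varepsilon)$. Otherwise $\log(N/\varepsilon)\le C_\Delta\log(N/M)$, because $N/M\ge2$, and (5) suffices. ∎

### E. Proof of Theorem 4

Let $\mathcal T$ be the tree of Lemma A.3. In this appendix, $\partial U$ and $B$ count only links of $\mathcal T$, while components are still those of $\mathcal G-\mathcal M$. For $\mathcal M\ne\emptyset$,
$$
\omega(\mathcal M)\le\sum_H|\partial H|=B\le(f+3)|\mathcal M| . \tag{E.1}
$$

**Statement (a).** Apply (4) on $\mathcal T$ and use (E.1).

**Lower bound in (b).** Some maximizer in the definition of $f$ has $\varphi(\mathcal M)\ge1/2$. Indeed, disconnecting sets have $\varphi\ge1$. All other sets have ratio $1/N$, which is also attained with $|\mathcal M|=N-1$. Apply Theorem 2 to this maximizer.

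**Upper bound in (b).** Fix $\gamma>0$ and consider the following protocol.

1. Run the SFJ protocol on $\mathcal T$ with $L=\lceil\log_2N\rceil$, obtaining $z_i^\circ$.
2. Flood the labeled observations for $N$ rounds. Agent $i$ forms $\hat\theta^i\in\mathbb R^N$ with $\hat\theta^i_i=\theta_i$, resolving missing or conflicting entries by any fixed rule.
3. Exchange these vectors over every link of $\mathcal G$. An agent raises an alarm if it receives anything different from its own vector. Relay alarms for $N$ rounds.
4. Let $\hat m^i$ be the average of $\hat\theta^i$. Agent $i$ *accepts* if it knows of no alarm and, for all $\emptyset\ne U\subsetneq\mathcal V$,
$$
\Big(\sum_{j\in U}(\hat\theta^i_j-\hat m^i)\Big)^2\le2|U|\Big(1-\frac{|U|}N\Big)\big(\gamma+2|\partial U|\log N\big). \tag{E.2}
$$
It outputs $\hat m^i$ if it accepts, and $z_i^\circ$ otherwise.

*Nominal error.* If $\mathcal M=\emptyset$, all agents hold $\theta$ and no alarm occurs. At most $2N^b$ sets have $b$ boundary links in $\mathcal T$. Apply Lemma A.1 to the vectors $\mathbf 1_U-(|U|/N)\mathbf 1$, after normalization. The test fails with probability at most
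$$
\sum_{b\ge1}2N^b\cdot2e^{-\gamma}N^{-2b}\le4e^{-\gamma}.
$$

If the test passes, the error is zero. If it fails, (B.9) bounds the error by $2\|\xi\|^2+CN^2$. We also have $\mathbb Ee^{\|\xi\|^2/4}\le e^{N/2}$ and
$$
\|\xi\|^2\le4\gamma+2N+4e^{\|\xi\|^2/4-\gamma-N/2}.
$$
Hence $e(\emptyset)\le C(N^2+\gamma)e^{-\gamma}$. For any $\zeta\in(0,1)$, this is at most $C_\zeta N^2e^{-\gamma/(1+\zeta)}$. We therefore obtain $e(\emptyset)\le\varepsilon$ by choosing
$$
\gamma=(1+\zeta)\log(1/\varepsilon)+C_\zeta\log N
$$
with $C_\zeta$ large enough.

*Error under attack.* Suppose that some agent of a component $H$ accepts. Then no agent of $H$ raised an alarm, because it would have been relayed within $H$. Thus all agents of $H$ hold the same vector, and this vector agrees with $\theta$ on $H$. Let $\hat m$ be its average, and let $\bar\theta_H$ be the average observation in $H$. Taking $U=H$ in (E.2) gives
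$$
|H|(\hat m-\bar\theta_H)^2\le2\Big(1-\frac{|H|}N\Big)\big(\gamma+2|\partial H|\log N\big).
$$

Lemma A.1 gives $\mathbb E\big[|H|(\bar\theta_H-\bar\theta_{\mathcal R})^2\big]\le1$. By Theorem 1, the agents that do not accept contribute at most $CB\log N$ in expectation. Using $(x+y)^2\le(1+\zeta)x^2+(1+\zeta^{-1})y^2$ and summing over the components, we obtain
$$
e(\mathcal M)\le2(1+\zeta)\big(\varphi(\mathcal M)\gamma+2B\log N\big)+(1+\zeta^{-1})\,\omega(\mathcal M)+CB\log N .
$$
By (E.1) and $\varphi(\mathcal M)\le f|\mathcal M|$,
$$
\frac{e(\mathcal M)}{|\mathcal M|}\le2(1+\zeta)^2f\log\frac1\varepsilon+C_\zeta(1+f)\log N .
$$
Choosing $\zeta$ with $2(1+\zeta)^2\le2+\eta$ completes the proof. ∎
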